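# Unlearning to Forgive

Claude

*Autonomous unpublished manuscript*

**Abstract**

Can the players of a repeated game pass from one equilibrium to another by small revisions, remaining in approximate subgame-perfect equilibrium throughout? With any finite stage game and perfect monitoring, they can do so with an error at most proportional to one period's payoff plus the equilibria's "grudge," the largest effect of the past on a continuation payoff. In the limit of patient players, and if memory may lengthen, the completely mixed finite-memory approximate equilibria of the hypothesis-testing model are all connected. In particular, perfect tit-for-tat can slide into permanent defection. The bound is sharp up to a constant: near any interior feasible payoff above the pure minmax, patient players have a "scapegoating" equilibrium that resists gradual change. In a three-player example, such an equilibrium has memory two. *Journal of Economic Literature* Classification: C72; C73.

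*Key Words:* Repeated games; Folk Theorem; Hypothesis testing; Drift; Equilibrium components.

> "I will feed fat the ancient grudge I bear him."
> William Shakespeare, *The Merchant of Venice*

## 1 Introduction

Two patient players are engaged in the Prisoner's Dilemma:

| | $C$ | $D$ |
|---|---|---|
| $C$ | 2/3, 2/3 | 0, 1 |
| $D$ | 1, 0 | 1/3, 1/3 |

They might always defect. Or they might play "perfect tit-for-tat," cooperating exactly when their last actions agreed, so that a mistake is soon forgiven. Norman (2006) argues that learning favors the second arrangement. His players test hypotheses about one another, as in Foster and Young (2003), and are *conservative*: they usually replace a rejected hypothesis by a nearby one. A succession of small revisions is then supposed to lead into forgiveness much more readily than out of it.

This raises a question about the equilibrium set itself. Suppose that revisions are small and that the players' hypotheses remain nearly correct. Their strategies then trace a path of approximate equilibria. *Which equilibria are joined by such paths?*

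There is no obvious reason for any to be. A strict equilibrium of a one-shot game is cut off from all others once the permitted error is small. In a repeated game, an average of two equilibria can be far from equilibrium, and each intermediate profile must be nearly optimal after every history.

We find that the error needed is controlled by the *grudge* of an equilibrium, the range over which its continuation payoffs vary with the history. For any finite stage game and any discount factor $\rho$, two equilibria with grudge at most $\gamma$ are joined by a path with error $O(\gamma+1-\rho)$. The path has finite memory if its endpoints do (Theorem 1). A fixed completely mixed profile with finite memory has a vanishing grudge as $\rho\to1$. In that limit, and allowing memory to lengthen, approximate equilibria of this kind form a connected set in which every compact family of a given memory contracts to a point (Theorem 2).

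Grudges can, however, make an equilibrium immovable. Near any interior feasible payoff above the pure minmax, the familiar equilibria with permanent player-specific punishments are surrounded by a barrier proportional to their grudge, and this barrier does not shrink with patience (Theorem 3). With three players, an inefficient equilibrium can be protected in this way using two periods of memory (Theorem 4).

Thus, as long as hypotheses stay accurate, forgiveness offers no protection against gradual change, whereas a suitable refusal to forgive does.

## 2 Drift in Infinitely Repeated Games

Connected components of equilibria are central to strategic stability (Kohlberg and Mertens 1986), and movement within a component is central to evolutionary drift (Binmore and Samuelson 1999). For repeated games, Norman (2018) uses strategic stability to argue against inefficient stage-Nash continuations and in favor of strategies resembling perfect tit-for-tat.

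The closest precursor of our message is García and van Veelen (2016). They show that, in patient repeated games with a conflict between individual and collective interests, every equilibrium admits a neutral mutant that opens the door to a second, advantaged mutant. Such "stepping stone paths" lead out of equilibrium. Our paths stay near equilibrium in every subgame, reach a prescribed destination, and exist in all finite games. Particular connected families of equilibria are also known, such as the belief-free equilibria of the Prisoner's Dilemma (Ely and Välimäki 2002). We know of no earlier general bound on the barrier between two given equilibria, nor of a proof that the barrier can survive as $\rho\to1$.

Selection by hypothesis testing has been developed further by Jindani (2022) and by Wang and Wu (2026), who obtain efficient and max-min outcomes respectively. There, selection comes from experimentation rates that depend on payoffs, and transitions are not required to stay near equilibrium.

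Several of our tools are borrowed. The equilibria of Theorem 3 are a version of Fudenberg and Maskin's (1986), organized around punishment paths as in Abreu (1988); what is new is their isolation. Scapegoats are used to break coalitions by Ali and Liu (2019). The difficulty of recognizing punishment phases with bounded memory is studied by Barlo, Carmona, and Sabourian (2016). The clock behind Theorems 1 and 2 adapts Krieger's (1982) marker construction from symbolic dynamics. We prove everything that we use, apart from elementary dynamic programming.

## 3 Hypothesis Testing and Gradual Change

There are $n\ge2$ players. Player $i$ has a finite action set $X_i$ with at least two elements, and a utility function $u_i:X\to[0,1]$, where $X=\prod_iX_i$. Actions are publicly observed. The common discount factor is $\rho\in(0,1)$, and $\beta=1-\rho$ is the weight of one period.

A *response vector* $a$ assigns a mixed action $a_i(h)$ to each player $i$ after each finite history $h$. We extend histories backwards by supposing that some fixed profile was played at all dates $t\le0$. Then $a$ has *memory $m$* if $a(h)$ depends only on the last $m$ profiles. In particular, it cannot use the calendar. It is *diffuse* if every action always has positive probability.

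The distance $\|a-c\|$ is the supremum, over $i$ and $h$, of the total variation distance between $a_i(h)$ and $c_i(h)$. For given memory, this yields the Euclidean topology of Foster and Young's model.

Let $U_i^a(h)$ be $i$'s normalized continuation payoff. Let $V_i^a(h)$ be the most he could obtain against $a_{-i}$ by any strategy, whatever its memory.

**Definition 1** *The* regret *and the* grudge *of $a$ are*

$$r(a)=\sup_{i,h}\big(V_i^a(h)-U_i^a(h)\big),\qquad \gamma(a)=\max_i\max\{\operatorname{osc}U_i^a,\ \operatorname{osc}V_i^a\},$$

*where $\operatorname{osc}$ is the supremum over histories minus the infimum.*

Subgame-perfect equilibria are the response vectors with zero regret. More generally, $r(a)\le\sigma$ says that each response is $\sigma$-optimal, in Norman's extensive-form sense, against a correct model of the opponents.

With bounded memory, a small grudge is the same as forgiveness of individual mistakes. If $a$ has memory $m$ and no single period's play changes $U_i^a$ by more than $\eta$, then $\operatorname{osc}U_i^a\le2m\eta$, as one sees by appending the same $m$ profiles to any two histories. Norman's formal definition of forgiveness also involves efficiency, which plays no part in ours.

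Payoffs are continuous in responses:

$$|U_i^a(h)-U_i^c(h)|,\ \ |V_i^a(h)-V_i^c(h)|\ \le\ n\Big(1+\frac{\rho\gamma(a)}{\beta}\Big)\|a-c\|\ \le\ \frac n\beta\|a-c\|. \tag{1}$$

Indeed, $U_i^a$ and $V_i^a$ are fixed points of Bellman operators with modulus $\rho$. Replacing $a$ by $c$ changes each operator's value at that fixed point by at most $n\|a-c\|(\beta+\rho\gamma(a))$.

**Definition 2** *A response vector $c$ is* $\varepsilon$-accessible *from $a$ if they are joined by a continuous path along which regret never exceeds $\varepsilon$. The* barrier *between $a$ and $c$ is the infimum of such $\varepsilon$.*

To relate this to learning, let a *state* specify for each player a model of his opponents and a $\sigma$-optimal response to it. If every model is within $\lambda$ of the truth, then by (1) the response vector has regret at most $\sigma+2n\lambda/\beta$. Conservative learners with accurate models therefore follow paths of low regret when $\lambda$ is small. Corollary 1 below gives the converse for the paths that we construct.

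## 4 Grudges and Barriers

### 4.1 Example: Prisoner's Dilemma

We begin informally. Suppose that the players use perfect tit-for-tat and have a calendar. Divide time into long cycles, and let the players defect in the first $k$ periods of each cycle while behaving as before in the rest. To pass from $k$ to $k+1$, they slowly raise the probability of defection in one period per cycle.

Incentives can be wrong in that period, and at the boundaries between the two regimes. But neither regime attaches lasting consequences to the past, so a player gains only a few periods' payoff per cycle by exploiting these occasions. When $k$ reaches the length of the cycle, the players are always defecting.

Hypothesis testers have no calendar. They must read their place in the cycle from recent play, and this creates two difficulties. Recent play may be periodic, and so contain no landmark to count from. And a player who prefers one regime may tamper with the landmarks.

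We meet the first difficulty by having the players randomize whenever play has been periodic for too long. We meet the second by counting, wherever possible, from landmarks so old that tampering has no effect within the players' horizon. The only recent landmark ever used is the end of a periodic stretch, which no single player can postpone for long.

### 4.2 General Case

The argument needs nothing from the stage game.

**Theorem 1 (Upper bound)** *Let $\rho$ be arbitrary, and let $a^0$ and $a^1$ have regret at most $\varepsilon$ and grudge at most $\gamma$. Then they are joined by a continuous path along which regret is at most*

$$\varepsilon+40n(\gamma+1-\rho).$$

*If both have finite memory, the whole path has a common finite memory. If both are diffuse, so is the path.*

All proofs are in the appendix.

In the Prisoner's Dilemma above, perfect tit-for-tat and "always defect" both have regret and grudge at most $1-\rho$. The barrier between them is therefore $O(1-\rho)$.

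The memory used in Theorem 1 grows with patience. For the diffuse responses of the hypothesis-testing model, a single path serves for all large $\rho$, and whole families of responses can be moved at once. Let $\mathcal E_\sigma$ be the set of diffuse finite-memory response vectors with $\limsup_{\rho\to1}r(a)<\sigma$.

**Theorem 2 (Contraction)** *Let $\mathcal K$ be a compact set of diffuse memory-$m$ response vectors, let $a^*\in\mathcal K$, and let $\eta>0$. There exist $M$, $\rho_0<1$ and a continuous map $F$ from $\mathcal K\times[0,1]$ to the diffuse memory-$M$ response vectors such that $F(a,0)=a$, $F(a,1)=a^*$, and*

$$r(F(a,\tau))\le\max\{r(a),r(a^*)\}+\eta\qquad\text{for all }a,\ \tau\text{ and }\rho\ge\rho_0.$$

*Hence, for every $\sigma>0$, the set $\mathcal E_\sigma$ is path-connected, and each of its compact subsets of a given memory can be contracted to a point within it.*

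Some lengthening of memory is unavoidable, as a coordination game with $m=0$ shows. Our $M$ is very large, and we have not tried to economize on it.

**Corollary 1** *Let $a,a'\in\mathcal E_\sigma$. There exist $M$ and $\rho_0<1$ such that, for every $\rho\ge\rho_0$ and $\lambda>0$, a finite sequence of memory-$M$ states leads from $a$ with correct models to $a'$ with correct models. At each step, one player changes his model and his response by at most $\lambda$. Throughout, every model is within $\lambda$ of the truth, and every response is diffuse and $\sigma$-optimal given the player's model.*

By (1), slightly noisy versions of perfect tit-for-tat and "always defect" both belong to $\mathcal E_\sigma$. So arbitrarily conservative players can unlearn forgiveness without ever holding a noticeably mistaken hypothesis.

Is the grudge in Theorem 1 a real obstacle? It need not be. The grim trigger strategy has a large grudge, but one can keep its cooperative phase and move its punishment along the path from "always defect" to perfect tit-for-tat. By (3) and (4) in the appendix, nobody can obtain more than $2/3+O(\beta)$ on that path. Regret therefore stays $O(\beta)$, and at the end so is the grudge. This works for the reason emphasized by Fudenberg and Maskin (1990) and by Norman: in the punishment phase, neither player has anything to lose.

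Matters are different when only one player at a time has nothing to lose. Write $\underline v_i=\min_{x_{-i}}\max_{x_i}u_i(x)$ for the pure minmax payoff.

**Theorem 3 (Rigid Folk Theorem)** *Let $v$ lie in the interior of the feasible set in $\mathbb R^n$, with $v_i>\underline v_i$ for all $i$. There is a constant $C$ such that, whenever $C(1-\rho)\le g\le1/C$, there exists a pure subgame-perfect equilibrium $a$, not necessarily of finite memory, with the following properties.*

1. *All its continuation payoffs are within $3g$ of $v$, and $\gamma(a)\le3g$.*
2. *If $\varepsilon\le g/C$ and $c$ is $\varepsilon$-accessible from $a$, then $|U_i^c(h)-U_i^a(h)|\le C\varepsilon$ for all $i$ and $h$.*
3. *The barrier between $a$ and the repetition of any stage Nash equilibrium lies between $g/C$ and $Cg$.*

The theorem covers the Prisoner's Dilemma, and the paths that it excludes may use unlimited memory. Part 3 shows that the dependence on $\gamma$ in Theorem 1 has the right order. The term $1-\rho$ is needed too, as noted after Lemma 2.

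In these equilibria one player is always the scapegoat, and anyone else who deviates takes his place. The scapegoat can cheaply propose a change, but nobody can afford to answer him. Before they could, the continuation after an answer would have to be altered. But that continuation has a scapegoat of its own, and is protected in the same way.

With three players, the scapegoat's identity can be kept in a very short memory.

**Theorem 4 (Short memory)** *There is a three-player game with a strict stage Nash equilibrium paying everyone $1$, and a pure memory-two response vector $a$ paying everyone at most $4/5$ after every history, such that the following holds for all $\rho\ge29/30$. The vector $a$ is a subgame-perfect equilibrium, and every response vector that is $10^{-5}$-accessible from $a$ has all its continuation payoffs within $1/100$ of those of $a$.*

By (1), diffuse memory-two perturbations of $a$ lie behind the same barrier when their noise is a small enough multiple of $1-\rho$. It is therefore essential in Theorem 2 that patience be chosen after the responses.

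Bounded memory cannot support this mechanism with two players, as we show at the end of the appendix. We leave open whether two-player equilibria of fixed memory, without a fixed lower bound on the noise, can have a nonvanishing barrier for some other reason.

## 5 Conclusion

Up to one period's payoff, the barrier between two equilibria of a repeated game is at most proportional to the grudges they bear, and scapegoating attains this bound. For patient players, equilibria that let bygones be bygones are all accessible from one another, whether they are efficient or not.

These results describe which gradual changes are possible. They do not determine how often a particular learning process makes them, and a process that passes through inaccurate models may cross our barriers. But the sequences in Corollary 1 can be traversed in either direction. If conservative hypothesis testers favor forgiveness, the reason must lie in the probabilities of their revisions, since the smallness of those revisions does not confine them to it.

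## Appendix

Theorems 1 and 2 come from one construction.

**Lemma 1** *Fix integers $1\le N\le L$ and $H\ge0$. To each pair $a^0,a^1$ one can assign a path from $a^0$ to $a^1$, independent of $\rho$ and jointly continuous in the pair and the path parameter, with the following properties. It is diffuse if both endpoints are. It has memory $\max\{m,M\}$ if both endpoints have memory $m$, where $M$ depends only on $X$, $L$ and $H$. For any $\rho$, if both endpoints have regret at most $\varepsilon$ and grudge at most $\gamma$, then regret along the path is at most*

$$\varepsilon+18n\kappa(\gamma+\beta)+2\rho^HN\Big(\beta+\frac1L\Big),\qquad\text{where }\kappa=1+\frac1{N\beta}. \tag{2}$$

**Proof.** Write $(\omega_t)_{t\in\mathbb Z}$ for a play, and $h_t$ for its history through date $t$.

**Step 1: Landmarks.** The *window* at $t$ is the word $(\omega_{t-3L+1},\dots,\omega_t)$. Call $t$ *stale* if this word has a period $p$ with $1\le p\le L$, and *fresh* otherwise. A *break* is a fresh date whose predecessor is stale.

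Let $t$ be stale with period $p$. If $\omega_{t+1}=\omega_{t+1-p}$, then $t+1$ is stale. Otherwise $t+1,\dots,t+L$ are all fresh, for if one of their windows had a period $q\le L$, we would have

$$\omega_{t+1}=\omega_{t+1-q}=\omega_{t+1-q-p}=\omega_{t+1-p}.$$

Here the middle equality uses the window at $t$, and the outer two use the later window. So exactly one action profile prolongs staleness, and breaks are more than $L$ apart.

List the $J$ words of length $3L$ that have no period at most $L$. In round $0$, mark all breaks. In round $j=1,\dots,J$, mark every date whose window is the $j$th word and which is more than $L$ away from all dates marked in earlier rounds. Two occurrences of a listed word cannot be within $L$ of each other, since their distance would be a period of the word. Hence:

- marked dates are fresh and more than $L$ apart;
- every fresh date is within $L$ of a marked date;
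- whether $t$ is marked depends only on play within distance $R=(J+3)L$ of $t$.

Let $\nu(s)\le\infty$ be the first marked date at or after $s$. We claim:

$(*)$ *If $s\le t-2L-R$, then $\min\{\nu(s),t\}$ is determined by $\omega_{s-R},\dots,\omega_t$. Moreover, $\nu(s)>t$ only if $t$ is stale.*

These profiles determine the marks in $[s,s+2L]$. If there are none, then $s+L$ is stale. In that case $\nu(s)$ is the first fresh date after $s+L$, because that date is a break. Both assertions follow.

**Step 2: The path.** Put $D=H+2L+R$ and

$$A_k(t)=\min\{\nu(t-D+\min\{k,H\}),\ t\},\qquad k\ge0.$$

By $(*)$, each $A_k(t)$ is determined by $h_t$. The construction commutes with shifts of time, so the *clock* $\theta_t=t-A_0(t)$ is a function of the last $M=D+R+1$ profiles.

Call $t$ *irregular* if $t$ is stale or $t-D$ is marked. At any other date, $(*)$ gives $\nu(t+1-D)=\nu(t-D)\le t$, and so $\theta_{t+1}=\theta_t+1$.

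For $\tau\in[0,1]$, let $f$ be the $N$-periodic function on $\mathbb Z$ with

$$f(z)=\min\{1,\max\{0,\tau N-z\}\},\qquad z=0,\dots,N-1,$$

and put $\varphi_t=f(\theta_t)$. Define $c^\tau$ as follows. If $t$ is stale, every player randomizes uniformly after $h_t$. Otherwise, player $j$ uses $(1-\varphi_t)a_j^0(h_t)+\varphi_ta_j^1(h_t)$.

The path runs along the line segment from $a^0$ to $c^0$, then through the $c^\tau$, and then along the segment from $c^1$ to $a^1$. All the asserted properties except (2) are immediate.

**Step 3: Exceptional dates.** Fix $\tau$, a player $i$ and a history $h_s$. Let $i$ use any strategy from $h_s$ on, while the others follow $c^\tau$. Define the *weight* of a random set of dates $t\ge s$ as the expected sum of $\rho^{t-s}$ over the set. Dates at least $\ell$ apart have weight at most $1/(1-\rho^\ell)\le1+1/(\ell\beta)$.

A stale date is followed by a break with conditional probability at least $1/2$, since an opponent randomizes uniformly. So stale dates have weight at most $2\kappa$, and irregular dates at most $3\kappa$.

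The dates at which $\theta_t$ has a given residue modulo $N$ have weight at most $4\kappa$. To see this, list them in order. Any one that comes less than $N$ after its predecessor can be charged to an irregular date lying at or after that predecessor and before itself. The remaining ones are at least $N$ apart.

Let $e_t=1$ if $\varphi_t=1$, and $e_t=0$ otherwise. Call $t$ *mixed* if it is stale or $0<\varphi_t<1$. The latter requires $\theta_t\equiv\lfloor\tau N\rfloor$, so mixed dates have weight at most $6\kappa$. If $t>s$ and $e_t\ne e_{t-1}$, then either $t-1$ is irregular, or $\theta_t$ is congruent to $0$ or $\lfloor\tau N\rfloor$. These *switches* have weight at most $11\kappa$.

**Step 4: Payoffs given the clock.** For $e=0,1$, write $V_i^{a^e}=y^e+Z^e$, where $y^e=\inf V_i^{a^e}$ and $0\le Z^e\le\gamma$. Put $y_t=(1-\varphi_t)y^0+\varphi_ty^1$. At a date that is not mixed, the opponents follow $a^{e_t}$, so Bellman's inequality gives

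$$\mathrm E[\beta u_i(\omega_{t+1})\mid h_t]\le\beta y_t+Z^{e_t}(h_t)-\rho\,\mathrm E[Z^{e_t}(h_{t+1})\mid h_t].$$

At a mixed date, the two sides differ by at most $\beta+\gamma$.

Multiply by $\rho^{t-s}$, sum, and take expectations. The $Z$ terms telescope, leaving at most $\gamma$ in absolute value at the start and at each switch. The total error is at most $(1+11\kappa)\gamma+6\kappa(\beta+\gamma)$. So $i$'s payoff is at most

$$\mathrm E\sum_{t\ge s}\beta\rho^{t-s}y_t+18\kappa\gamma+6\kappa\beta.$$

If $i$ also follows $c^\tau$, the same calculation applies with $U$ in place of $V$, and with equality at dates that are not mixed. It then gives the corresponding lower bound.

**Step 5: The clock cannot be manipulated.** Define the forecast

$$\Phi_t=\beta\sum_{k\ge0}\rho^kf(t+k-A_k(t))\in[0,1],$$

which depends only on $h_t$. Then

$$\Phi_t-\beta\varphi_t-\rho\Phi_{t+1}=\beta\sum_{k\ge1}\rho^k\big[f(t+k-A_k(t))-f(t+k-A_{k-1}(t+1))\big].$$

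Split each bracket at the intermediate value $A'_k=\min\{\nu(t-D+\min\{k,H\}),\,t+1\}$.

By $(*)$, $A_k(t)\ne A'_k$ only if $t$ is stale. Since $\nu$ is nondecreasing, the values of $k$ concerned form a final segment of the integers. On that segment the difference of the $f$ terms is $f(k)-f(k-1)$. These differences have partial sums bounded by $1$, so summation by parts bounds their contribution by $\beta$ in absolute value.

Next, $A'_k\ne A_{k-1}(t+1)$ only if $k>H$ and $t-D+H$ is marked. For $k>H$, both numbers are independent of $k$. The difference of two translates of $f$ has partial sums bounded by $N$, so this contribution is at most $\beta N\rho^H$ in absolute value.

Summing over $t$, and recalling that marks are more than $L$ apart, we obtain

$$\Big|\Phi_s-\mathrm E\sum_{t\ge s}\beta\rho^{t-s}\varphi_t\Big|\le2\kappa\beta+\rho^HN(\beta+1/L),$$

whatever strategy $i$ uses. Put $\Gamma=18\kappa\gamma+8\kappa\beta+\rho^HN(\beta+1/L)$. Since $|y^1-y^0|\le1$, Step 4 yields

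$$\begin{aligned}V_i^{c^\tau}(h_s)&\le(1-\Phi_s)\inf V_i^{a^0}+\Phi_s\inf V_i^{a^1}+\Gamma,\\ U_i^{c^\tau}(h_s)&\ge(1-\Phi_s)\inf U_i^{a^0}+\Phi_s\inf U_i^{a^1}-\Gamma.\end{aligned} \tag{3}$$

Hence $r(c^\tau)\le\varepsilon+2\Gamma$. This is at most (2), because $n\ge2$.

**Step 6: The two segments.** Let $c=(1-\zeta)a^e+\zeta c^e$, with $e\in\{0,1\}$ and $0<\zeta\le1$. This differs from $a^e$ only at stale dates. There, the Bellman relations for $a^e$ hold with error at most $n\zeta(\beta+\gamma)$.

Whatever one player does, a stale date is followed by a break with probability at least $\zeta/2$. So stale dates have weight at most $2\kappa/\zeta$, and

$$V_i^c\le V_i^{a^e}+2n\kappa(\beta+\gamma),\qquad U_i^c\ge U_i^{a^e}-2n\kappa(\beta+\gamma). \tag{4}$$

Thus $r(c)$ is also at most (2). ∎

**Proof of Theorem 1.** In Lemma 1 take $N=L=\lceil1/\beta\rceil$, so that $\kappa\le2$. Take $H$ so large that the last term of (2) is at most $\beta$. ∎

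**Proof of Theorem 2.** By compactness there is $q>0$ such that, under any $a\in\mathcal K$ and after any history, each word of $m$ profiles comes next with probability at least $q$. Let $Y$ be $U_i^a$ or $V_i^a$. It depends only on the last $m$ profiles. Following $a$ for $m$ periods shows that

$$\min Y\ge\rho^m(\min Y+q\operatorname{osc}Y).$$

The bracket is at most $1$, so $q\operatorname{osc}Y\le1-\rho^m\le m\beta$. Thus $\gamma(a)\le m\beta/q$ on $\mathcal K$.

Apply Lemma 1 to the pairs $(a,a^*)$ with $H=0$. The regret added along the path is at most

$$18n(1+m/q)(\beta+1/N)+2N(\beta+1/L).$$

Choose $N$, then $L$, and then $\rho_0$, to make this at most $\eta$.

Finally, (1) and the bound on $\gamma$ show that $r$ is Lipschitz on $\mathcal K$ uniformly in $\rho$. So if $\mathcal K\subset\mathcal E_\sigma$, then $\limsup_{\rho\to1}r$ attains a maximum below $\sigma$ on $\mathcal K$. For small $\eta$, the map $F$ therefore takes values in $\mathcal E_\sigma$. Two-point sets $\mathcal K$ give path-connectedness. ∎

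**Proof of Corollary 1.** Take the path from Theorem 2, with $\eta$ small and $\rho_0$ large enough that its regret is below $\sigma$. Choose points $a=c^{(0)},\dots,c^{(l)}=a'$ on it, with successive distances at most $\lambda$. For each $k$ in turn, let the players replace, one at a time, the model $c_{-i}^{(k)}$ and response $c_i^{(k)}$ by $c_{-i}^{(k+1)}$ and $c_i^{(k+1)}$. ∎

We turn to the lower bounds. For a pure response vector $a$, let

$$G_i(h,x)=\beta u_i(x)+\rho U_i^a(hx)-U_i^a(h)$$

be the effect on $i$ of playing $x$ after $h$. It is zero when $x=a(h)$.

Suppose that each history has at most one designated *scapegoat*, and call the other players *insiders*. For $g>0$ and $K\ge1$, say that $a$ is *$(g,K)$-locked* if the following hold at every history.

**(L0)** $|G_i(h,x)|\le4g$ for all $i$ and $x$.

**(L1)** If no insider deviates, the scapegoat (or the absence of one) is unchanged. If the scapegoat $k$ alone deviates, then $|G_i(h,x)|\le\min\{g/4,\,-KG_k(h,x)\}$ for all $i$.

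**(L2)** If exactly one insider $j$ deviates, then, whatever the scapegoat does, $G_j(h,x)\le-g$. If there is a scapegoat $k$, then also $G_k(h,x)\ge g$.

**Lemma 2** *A $(g,K)$-locked $a$ is a subgame-perfect equilibrium. Let $\varepsilon\le g/(1000nK)$. Consider any finite sequence of response vectors that starts at $a$, has successive distances at most $g\beta/(500n)$, and has regret at most $\varepsilon$ throughout. Every member $c$ satisfies*

$$\sup_{i,h}|U_i^c(h)-U_i^a(h)|\le21nK\varepsilon\le g/20,$$

*and under $c$ no insider deviates from $a$ with probability above $2\varepsilon/g$ at any history. In particular, this holds for every $c$ that is $\varepsilon$-accessible from $a$.*

**Proof.** By (L1) and (L2), no one-period deviation is profitable, so $a$ is subgame perfect.

Let $d(c)$ be the supremum in the statement. For an insider $j$ at $h$, let $p_j(h)$ be his probability of deviating from $a$ under $c$, and let $p(c)$ be the supremum of these probabilities. We shall show that

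$$r(c)\le\varepsilon,\quad d(c)\le\frac g{10},\quad p(c)\le\frac1{250n}\quad\Longrightarrow\quad d(c)\le21nK\varepsilon,\quad p(c)\le\frac{2\varepsilon}g. \tag{5}$$

The conclusions of (5) give $d(c)\le g/20$ and $p(c)\le1/(500n)$. By (1), and since $g\le1$, the next member of the sequence then satisfies the hypotheses of (5). So the lemma follows by induction.

Assume these hypotheses. Put

$$\hat G_i(h,x)=\beta u_i(x)+\rho U_i^c(hx)-U_i^a(h).$$

This is within $g/10$ of $G_i(h,x)$, so $|\hat G_i|\le5g$.

Fix a history $h_0$. Denote subsequent profiles by $x_0,x_1,\dots$, and write $h_{t+1}=h_tx_t$. Let $T\le\infty$ be the first $t$ at which an insider deviates, with $\rho^\infty=0$. By (L1), the scapegoat is the same at $h_0,\dots,h_T$.

**Step 1: Insiders rarely deviate.** At any history, let insider $j$ compare conforming with a given deviation, with $c$ to be followed afterwards. If no other insider deviates, conforming is better by at least $g-g/4-2g/10=0.55g$. Otherwise, which has probability at most $1/250$, it is worse by at most $10g$. In expectation it is better by at least $g/2$. So conforming for one period at $h$ gains at least $p_j(h)g/2$ relative to $c$.

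Now let $j$ conform through period $T$ and follow $c_j$ thereafter. By telescoping, his total gain is the expected discounted sum of these one-period gains over $t\le T$. Every history containing no insider deviation since $h_0$ is at least as likely under this strategy as under $c$. Therefore

$$\varepsilon\ge\frac g2\,\mathrm E_c\sum_{t\le T}\rho^tp_j(h_t).$$

Since $h_0$ is arbitrary, the term $t=0$ gives $p(c)\le2\varepsilon/g$. Summing over insiders gives $\mathrm E_c\rho^T\le2n\varepsilon/g$.

**Step 2: Accounting.** If $c'$ agrees with $c$ after period $T$, telescoping gives

$$U_i^{c'}(h_0)-U_i^a(h_0)=\mathrm E_{c'}\sum_{t<T}\rho^tG_i(h_t,x_t)+\mathrm E_{c'}\big[\rho^T\hat G_i(h_T,x_T)\big]. \tag{6}$$

For $c'=c$, the last term is at most $10n\varepsilon$ in absolute value. If there is no scapegoat at $h_0$, the sum vanishes and we are done.

Otherwise let $k$ be the scapegoat, and put $\Lambda=-\mathrm E_c\sum_{t<T}\rho^tG_k(h_t,x_t)\ge0$. By (L1),

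$$U_k^c(h_0)-U_k^a(h_0)\le-\Lambda+10n\varepsilon,\qquad |U_i^c(h_0)-U_i^a(h_0)|\le K\Lambda+10n\varepsilon. \tag{7}$$

**Step 3: The scapegoat loses little.** Let $c'$ have $k$ conform through period $T$, and otherwise agree with $c$. The sum in (6) vanishes.

Given $h_t$ and $T=t$, the probability that two or more insiders deviate is at most $np(c)\le1/250$. To see this, condition on the lowest-numbered insider who deviates and use independence. If exactly one deviates, then $\hat G_k\ge0.9g$ by (L2). Since $\hat G_k\ge-5g$ in any case, the last term of (6) is nonnegative for $i=k$.

Hence $U_k^c(h_0)\ge U_k^{c'}(h_0)-\varepsilon\ge U_k^a(h_0)-\varepsilon$. The first inequality in (7) now gives $\Lambda\le(10n+1)\varepsilon$, and the second gives (5). ∎

For a first application, take the two-player, two-action game that pays both players $1$ if their actions agree and $0$ otherwise. Always playing a given action is $(\beta,1)$-locked, with no scapegoat. The two equilibria of this form have zero grudge, yet the barrier between them is at least $\beta/2000$. So the term $1-\rho$ in Theorem 1 has the right order.

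**Proof of Theorem 3.** Choose $\Delta\in(0,1]$ with $v_i-\underline v_i\ge2\Delta$ for all $i$. Let $w^k$ be $v$ with its $k$th coordinate reduced by $2g$. For small $g$, each $w^k$ is feasible and $w_k^k\ge\underline v_k+\Delta$.

**Step 1: Paths.** Let $\mu$ be a lottery on $X$ with payoff $w^k$. Build a sequence of profiles by choosing, at date $t$, a profile $x$ that maximizes $t\mu(x)$ minus the number of previous uses of $x$. This maximum is positive. So, by induction, each $x$ is used fewer than $t\mu(x)+1$ times in the first $t$ dates.

Each player's total payoff over those dates is thus within $|X|$ of its target. Over any interval of dates it is within $B=2|X|$. By summation by parts, every discounted tail payoff of the sequence is within $B\beta$ of $w^k$.

Put $\ell=\lceil(2B+2)/\Delta\rceil$. The path $P^k$ begins with $\ell$ periods in which the others minmax $k$ with pure actions and he plays a best reply. It continues with the sequence just built.

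Let $a$ start on $P^1$. While $P^k$ is in force, $k$ is the scapegoat. If any insider deviates, play restarts on $P^j$, where $j$ is the lowest-numbered insider to have done so. If only $k$ deviates, $P^k$ restarts.

**Step 2: The equilibrium is locked.** All continuation payoffs on $P^k$ are within $(\ell+B)\beta$ of $w^k$. Put $K'=2(\ell+B+1)$, and take $C$ large enough that $K'\beta\le g/4$. If $x$ leads from scapegoat $k$ to scapegoat $k'$, then $G_i(h,x)$ is within $K'\beta$ of $w_i^{k'}-w_i^k$. This gives (L0), (L2) and the bound $g/4$ in (L1).

It remains to bound the scapegoat's loss from deviating alone. Let $z$ be his continuation payoff when the minmax phase ends, so that $z-\underline v_k\ge\Delta-B\beta$. A deviation during the minmax phase gains nothing at once and delays the end of that phase, so it costs at least

$$\beta\rho^\ell(z-\underline v_k).$$

After the minmax phase, conforming yields at least $z-2B\beta$, and deviating at most $\beta+\underline v_k+\rho^\ell(z-\underline v_k)$. The cost is then at least

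$$(1-\rho^\ell)(z-\underline v_k)-(2B+1)\beta.$$

Both costs are at least $\beta\Delta/2$ when $\beta$ is below a threshold independent of $g$. Thus $a$ is $(g,K)$-locked with $K=2K'/\Delta$, which depends on neither $g$ nor $\rho$.

**Step 3: Conclusion.** Lemma 2 shows that $a$ is an equilibrium and gives part 2. Part 1 follows from the payoff estimates in Step 2.

For part 3, the upper bound is Theorem 1. For the lower bound, note that $\operatorname{osc}U_1^a\ge g$. By Lemma 2, any $c$ that is accessible with regret $g/(1000nK)$ has $\operatorname{osc}U_1^c\ge0.9g$. So it is not the repetition of a stage equilibrium. ∎

**Proof of Theorem 4.** Each player announces one of $E,O,W_1,W_2,W_3,S_1,S_2,S_3$. Payoffs are zero unless the announcements are unanimous, in which case they are as follows.

| Announcement | Payoffs |
|---|---|
| $E$ | $1$ to everyone |
| $O$ | $3/5$ to everyone |
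| $W_l$ (a warning to $l$) | $2/5$ to $l$, and $3/5$ to the others |
| $S_l$ (scapegoating of $l$) | $1/5$ to $l$, and $4/5$ to the others |

Unanimous $E$ is a strict stage equilibrium.

Say that a profile *accuses* $l$ if the other two players both announce $S_l$, or if they both announce $W_l$ and $l$ does not. A profile accuses at most one player. Under $a$, everyone makes the following announcement, which we call the *phase*.

- If the last profile accused $l$, the phase is $S_l$, unless the profile before it accused a different player, in which case it is $O$.
- If the last profile accused nobody, the phase is $W_j$ when all announced $W_j$, or when $j$ differed from two players who agreed. In the remaining cases it is $O$.

This rule has memory two, and conforming preserves the phase. Let $l$ be the scapegoat in phase $S_l$, and let the other phases have none. We check each kind of deviation.

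In phase $O$, a lone deviation by $j$ leads to $W_j$. So does a lone deviation by $j\ne l$ in phase $W_l$. In phase $W_l$ the last profile accused nobody, so a lone deviation by $l$ leads to $S_l$. In each of these cases the deviator's continuation payoff falls by $1/5$.

In phase $S_k$, the last profile accused $k$. A deviation by $k$ alone preserves the phase, with $G_k=-\beta/5$ and $G_j=-4\beta/5$ for $j\ne k$.

Suppose instead that exactly one insider deviates in phase $S_k$. Whatever $k$ announces, the new profile does not accuse him. If it accuses someone else, the next phase is $O$. If it accuses nobody, the next phase is $O$ or some $W_l$. Either way, each insider's continuation payoff falls by at least $1/5$, and $k$'s rises by at least $1/5$.

Finally, $G_i(h,x)$ is within $\beta$ of $U_i^a(hx)-U_i^a(h)$, which is at most $3/5$ in absolute value. So $a$ is $(1/6,4)$-locked whenever $\beta\le1/30$. Lemma 2 applies for $\varepsilon\le1/72000$, and bounds all changes in continuation payoffs by $1/120$. ∎

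**Remark.** With two players, no finite-memory response vector is $(g,K)$-locked with $g>\beta$. Each player must be the scapegoat after some history, since otherwise his repeated deviations would lower his continuation payoff without bound. Take one such history for each player. Extend both by the same profiles, in which each player acts as prescribed in the history where he is the insider. By (L1), the two scapegoats persist. Once the original histories have passed out of memory, the two continuations coincide. But a lone deviation by player 1 costs him at most $g/4$ in one and at least $g$ in the other, a contradiction.
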